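# Geodesic Distance Cannot Replace the I-Divergence: Tight Lower Bounds for Boosting in Conditional Information Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal problems of AdaBoost and logistic regression minimize a conditional $I$-divergence. Lebanon classified the invariant metrics on conditional models, showed that one of them matches this divergence locally, and proposed using geodesic distance in its place. We show that the substitution slows boosting exponentially for every metric in the classification. On $N$ examples AdaBoost needs $O(\log N)$ rounds, whereas its geodesic version can stay arbitrarily close to chance for $\Omega(\sqrt N)$ rounds, even when the best feature is always selected. With $\pm1$-valued features of constant edge we obtain $N^{1/2-\eta}$ rounds for every $\eta>0$. For a family of metrics containing the Fisher metric we determine the exact order, which jumps from $\sqrt N$ to $N$ at an explicit threshold. For normalized models the order is $\sqrt N$.

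## 1 Introduction

Čencov (1982) and Campbell (1986) determined which Riemannian metrics on finite measures are preserved by congruent Markov embeddings. Lebanon (2004) did the same for non-normalized conditional models and found a family indexed by three functions $A,B,C$. Montúfar, Rauh and Ay (2014) determined which members are positive definite and revised the treatment of normalized models.

Lebanon's application is to learning. AdaBoost and logistic regression both minimize the $I$-divergence from a default model subject to linear constraints (Lebanon and Lafferty, 2001; Collins, Schapire and Singer, 2002). To second order, this divergence is the squared geodesic distance of an invariant metric. Lebanon closes with two suggestions: to examine other choices of $A,B,C$, and to use the geodesic distance itself as a more robust objective.

In this paper we show that the local agreement does not extend to the basic guarantee of boosting. Suppose that features are added one at a time and the primal problem is solved after each addition. With the $I$-divergence this is totally corrective AdaBoost (Kivinen and Warmuth, 1999), which needs $O(\log N)$ rounds. With geodesic distance we prove a lower bound of $\Omega(\sqrt N)$ for all $A,B,C$. In this generality no formula for the distance is available, and the objective need not be convex or a sum over examples. The proof therefore works directly with curves. When $A=0$ and $B,C$ are inversely proportional to the total mass, the worst case is $\Theta(\sqrt N)$ if $4B+3C>0$ and $\Theta(N)$ otherwise.

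The closest earlier result that we know is the $\Omega(N)$ bound of Warmuth, Glocer and Rätsch (2007) for LPBoost, which solves an unregularized linear program. We borrow from it the idea of passing the weight from one example to the next. It is also known that divergences of linear growth allow projections to concentrate on small sets (Borwein and Lewis, 1993; Schennach, 2007). Fast rates for other variants of AdaBoost were proved by Telgarsky (2012) and by Nock, Amid and Warmuth (2023). Miyamoto, Meneghetti and Costa (2022) use the Fisher-Rao distance between label and prediction as a loss, which is a different problem from the one treated here.

The sample is finite and the response is binary throughout. Sections 2 and 3 describe the metrics and the primal problems, and Section 4 develops two tools. Section 5 proves the general lower bounds. Section 6 gives matching bounds and treats normalized models.

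## 2 Invariant Metrics and Their Geodesic Distances

A model is a non-negative $N\times2$ matrix $M$ with rows $M_i$. We write $|\cdot|$ for the $L^1$ norm, $t=|M|$ for the mass, and $U$ for the model with all entries $1/(2N)$. On positive models, the metrics characterized by Lebanon (2004) are

$$g=A(t)\,dt^2+tB(t)\sum_i\frac{(d|M_i|)^2}{|M_i|}+tC(t)\sum_{ij}\frac{dM_{ij}^2}{M_{ij}},\tag{1}$$

where $A,B,C$ are smooth and independent of $N$. The form (1) is positive definite exactly when $C$, $B+C$ and $A+B+C$ are positive (Montúfar et al., 2014, Proposition 7). We then call it an *invariant metric*. Unless stated otherwise, constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $A,B,C$.

Substituting $M_i=t\rho_i^2(\cos^2\theta_i,\sin^2\theta_i)$ with $\sum_i\rho_i^2=1$ gives

$$g=(A+B+C)\,dt^2+g_t,\qquad g_t=a_1(t)\sum_i d\rho_i^2+a_2(t)\sum_i\rho_i^2\,d\theta_i^2,\tag{2}$$

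where $a_1=4t^2(B+C)$ and $a_2=4t^2C$.

Let $d$ be the geodesic distance and let $H(M,M')=\|\sqrt M-\sqrt{M'}\|_2$, with roots taken entrywise. By (2), for $t\in[1/4,4]$ the metric $g$ is comparable to the Euclidean metric in the coordinates $\sqrt M$, uniformly in $N$. A Euclidean segment between models of mass in $[1/2,2]$ stays in this range, and a curve between them that leaves it has length $\gtrsim1$. For such models, therefore,

$$|M-M'|\lesssim H(M,M')\lesssim d(M,M')\lesssim H(M,M').\tag{3}$$

Models of any other mass have $d(U,M)\gtrsim1$. A comparison like (3) holds on every compact range of positive masses, so $d$ extends continuously to all non-zero models. At the zero matrix we take the lower limit.

## 3 The Primal Problems and Feature Selection

Consider examples $(x_i,y_i)$, $i=1,\dots,N$, with distinct $x_i$ and $y_i=\pm1$. The first entry of $M_i$ represents $p(y_i|x_i)/N$. The second represents $p(-y_i|x_i)/N$; we call it the *weight* $w_i$. A feature is a function $h$ with values in $[-1,1]$, which we identify with the vector $u_i=y_ih(x_i)$.

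**Definition 1.** *The geodesic primal problem for features $u^1,\dots,u^k$ is to minimize $d(U,M)$ subject to $\langle u^j,w\rangle=0$ for $j\le k$. In the normalized problem every row must have mass $1/N$, and the distance is that of the metric induced on the normalized manifold.*

The constraints are those of Lebanon and Lafferty (2001). With the $I$-divergence from $U$ as objective, the two problems are the primal problems of AdaBoost and logistic regression. Solutions exist by compactness in every case considered below. When there are several, our results hold for every choice.

**Definition 2.** *The edge of $u$ at a model with $w\neq0$ is $|\langle u,w\rangle|/|w|$. A $\gamma$-run starts at $U$. In each round it selects a feature of edge at least $\gamma$, and then moves to a solution of the primal problem for all features selected so far. A run is greedy over a finite class if it always selects a member of largest edge.*

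The selected features *separate* the sample if their span contains a strictly positive vector. By Gordan's theorem, this happens exactly when $w=0$ is the only feasible weight vector.

The next two propositions are routine. They supply the benchmark for our lower bounds.

**Proposition 1.** *Let $M,M'$ be consecutive models of a $\gamma$-run with a continuous objective $\Psi$. Suppose that $\ddot\Psi\ge R^{-1}\sum_i\dot w_i^2/w_i$ along all segments of positive models near the segment $[M,M']$. Then*

$$\Psi(M')-\Psi(M)\ge\frac{\gamma^2(|w|+|w'|)}{36R}.$$

*Proof.* The midpoint is feasible for the problem solved by $M$, so

$$\Psi(M')-\Psi(M)\ge\Psi(M)+\Psi(M')-2\Psi\Big(\frac{M+M'}2\Big)\ge\frac1{4R}\sum_i\frac{(w_i-w_i')^2}{w_i+w_i'}.$$

The second inequality extends to the boundary by continuity, with $0/0=0$. By Cauchy-Schwarz the sum is at least $|w-w'|^2/(|w|+|w'|)$. The edge condition gives $|w-w'|\ge\gamma|w|$, and hence $|w|+|w'|\le3|w-w'|/\gamma$. □

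**Proposition 2.** *With the $I$-divergence as objective, a $\gamma$-run separates the sample within $O(\gamma^{-2}\log N)$ rounds, or $O(\gamma^{-2}\log^2N)$ rounds in the normalized case.*

*Proof.* After rescaling, the objective is $\sum_i\varphi(w_i)$. Here $\varphi(w)=w\log w-w$ in the first case and $\varphi(w)=w\log w+(1-w)\log(1-w)$ in the second. Let $V\le N$ be the negative of the optimal value. Before separation there is a feasible vector with largest entry $1/2$, so $V\gtrsim1$. By Proposition 1, each round lowers $V$ by $\gtrsim\gamma^2|w|$.

Optimality under scaling of $w$ gives $V=|w|$ in the first case. In the second it gives $|w|\ge1/2$, so $V\le|w|\log(eN/|w|)\le|w|\log(2eN)$. Both bounds follow. □

## 4 Two Tools

### 4.1 Changing a Small Set of Rows

The first tool says that, on a small set of rows, the geodesic distance sees little besides the total mass, and increases linearly with that mass. We write $M_S$ for the rows of $M$ indexed by $S$.

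**Proposition 3.** *For every invariant metric there are $r_0,c_0>0$ with the following properties. Let $d(U,M)<r_0$ and $|S|\le r_0^2N$. Let $M'$ agree with $M$ outside $S$, and put $\hat M=(|M|/|M'|)M'$.*

*(i) If $\Delta=|M|-|M'|\ge0$, then*
$$d(U,\hat M)^2\le d(U,M)^2-c_0\Delta+O\big(\sqrt{|S|/N}\big).$$

*(ii) In all cases,*
$$d(U,\hat M)^2\le d(U,M)^2+O\big(|M'_S|+\sqrt{|S|/N}\big).$$

*(iii) For a set $S$ of any size, replacing $M_S$ by a constant block of the same mass does not increase $d(U,M)$.*

*Proof.* By continuity we may take all models to be positive. Write $M_{S^c}=t\cos^2\psi\cdot\omega$ and $M_S=t\sin^2\psi\cdot\xi$, where $\omega$ and $\xi$ have mass one. Equation (2) becomes

$$g=\bar g+\sin^2\psi\;g_t(d\xi),\qquad \bar g=(A+B+C)\,dt^2+a_1(t)\,d\psi^2+\cos^2\psi\;g_t(d\omega).$$

Holding $\xi$ fixed along a curve from $U$ cannot lengthen it. This proves (iii).

The model $U$ has coordinates $(1,\psi_U,\omega_U,\xi_U)$ with $\sin^2\psi_U=|S|/N$. Let $D(t,\psi,\omega)$ be the $\bar g$-distance from $(1,0,\omega_U)$. Discarding $\xi$ from a curve gives $D\le d(U,M)+O(\psi_U)$. Conversely, starting at $U$, we can move $\xi$ to its final value at cost $O(\psi_U)$ by (3), and then follow a nearly shortest $\bar g$-curve with $\xi$ fixed. Thus

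$$d(U,M)=D(t,\psi,\omega)+O\big(\sqrt{|S|/N}\big).\tag{4}$$

The model $\hat M$ has the same $t$ and $\omega$ as $M$, and some angle $\psi'$. Equation (4) holds for it too. All these distances are bounded, so it suffices to compare the two values of $D^2$.

Take a constant-speed curve on $[0,1]$ from $(1,0,\omega_U)$ to $(t,\psi,\omega)$ whose energy $E$ is arbitrarily close to $D^2\lesssim r_0^2$. For small $r_0$, its mass stays in $[1/2,2]$ and its angle $\psi(\tau)$ stays below $\pi/4$. Hence $\int g_t(\dot\omega)\le2E$. With $P=\int\dot\psi^2$, Cauchy-Schwarz gives $\psi(\tau)^2\le P$ for all $\tau$.

Suppose first that $\psi'=k\psi$ with $k\le1$, and replace $\psi(\tau)$ by $k\psi(\tau)$. Since $\cos^2kx-\cos^2x\le(1-k^2)x^2$, the energy falls by at least

$$(1-k^2)\,P\,\Big(\min_{[1/2,2]}a_1-2E\Big)\gtrsim\psi^2-\psi'^2\ge\sin^2\psi-\sin^2\psi',$$

provided that $r_0$ is small. The last expression equals

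$$t\cos^2\psi\,\Big(\frac1{t-\Delta}-\frac1t\Big)\ge\frac\Delta4.$$

This proves (i), and also (ii) when $\psi'\le\psi$.

If $\psi'>\psi$, replace $\psi(\tau)$ by $\max(\psi(\tau),\tau\psi')$. The coefficient of $g_t(\dot\omega)$ does not increase, so the energy grows by $O(\psi'^2)$. Finally, $\sin^2\psi'\le|M'_S|/|M_{S^c}|\le4|M'_S|$. □

We shall combine part (i) with the following estimate. If $s_j\ge0$ and $L\ge1$, then

$$\frac nK\sum_{n\le j<2n}s_j\lesssim\sqrt{\frac{n+L}N}\ \text{ for all }n\ge1\quad\Longrightarrow\quad\sum_{j\ge1}s_j\lesssim K\sqrt{\frac LN}.\tag{5}$$

To see this, use $n+L\le2nL$ and sum over $n=1,2,4,\dots$.

### 4.2 A Set System with Finely Spaced Prices

The second tool lets logarithmically many binary features imitate one feature with many distinct values.

**Proposition 4.** *Let $b,q\ge1$ be integers and $K=2^b$. There exist a set $J$ of size $4q(b+1)+2b$, an additive price function $\mathrm{pr}$ on its subsets, subsets $X_1,\dots,X_K$ having a common element, and a family $\mathcal C$ of at most $12q^22^{\lceil b/q\rceil}$ subsets, such that:*

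*(a) $\mathrm{pr}(Y)=1$ for every $Y\in\mathcal C$;*

*(b) each indicator $\mathbf 1_{X_i}$ is a non-negative combination of the $\mathbf 1_Y$, $Y\in\mathcal C$;*

*(c) $\mathrm{pr}(X_{i+1})-\mathrm{pr}(X_i)\ge1/(2K)$ for $i<K$, and $\mathrm{pr}(X_K)\le4q+1$.*

*Proof.* Put $m=4q$. For $0\le j\le b$, level $j$ of $J$ has $m$ ordinary elements $(j,r)$, $r\in\mathbb Z_m$. Each level $j\ge1$ has two further elements $j'$ and $j''$. Every element of level $j$ has price $2^{-j}/(2-2^{-b})$.

The sets $Y_r=\{(j,r):0\le j\le b\}$ have price one. Divide $\{1,\dots,b\}$ into $q$ blocks of size at most $\lceil b/q\rceil$. To form a member of $\mathcal C$, choose $r$, a subset $Q$ of one block, and one of the following operations. Then apply that operation to $Y_r$ for every $j\in Q$.

1. Replace $(j-1,r)$ by $(j,r+1)$ and $(j,r+2)$.
2. Replace $(j,r)$ by $j'$.
3. Replace $(j,r)$ by $j''$.

Each operation preserves the price. This gives (a) and the bound on $|\mathcal C|$.

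For $I\subseteq\{1,\dots,b\}$, let $X_I$ contain all ordinary elements, all $j'$, and the $j''$ with $j\in I$. With $n_j=1+\mathbf 1_I(j)$, its price is

$$\mu=m+\frac{\sum_{j\ge1}2^{-j}n_j}{2-2^{-b}}\in(m,m+1).$$

Ordering these sets by price gives (c).

For (b), define $\tau_j=\sum_{k=j}^b2^{j-k-1}(m+n_k-\mu)$ for $1\le j\le b$, and $\tau_{b+1}=0$. Then

$$0\le\tau_j\le2,\qquad\mu-\tau_1=m,\qquad\mu+2\tau_j-\tau_{j+1}-n_j=m.\tag{6}$$

For each block, assign coefficients as follows.

- Give total coefficient 2 to operation 1, averaged over a random $Q$ that contains each $j$ of the block with probability $\tau_j/2$.
- Give coefficient 1 to operation 2, with $Q$ the whole block.
- Give coefficient 1 to operation 3, with $Q$ the intersection of the block with $I$.

Give the remaining coefficient $\mu-4q$ to the unmodified $Y_r$, and average everything uniformly over $r$. Each $j'$ is now covered once, and each $j''$ is covered $\mathbf 1_I(j)$ times. By (6), the ordinary elements of each level are covered $m$ times in total. By cyclic symmetry, each is covered once. □

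## 5 Lower Bounds for Every Invariant Metric

Theorems 1 and 2 are our main results. They concern the non-normalized problem. Its feasible set is a cone, so the rescaling in Proposition 3 preserves feasibility.

### 5.1 Greedy Selection

**Theorem 1.** *For every invariant metric and every $\delta\in(0,1/4)$ there are $\gamma,\kappa>0$ such that the following holds for all large $N$. There exist a sample of size $N$ and a finite class of features such that:*

*(a) at every non-zero weight vector, some member of the class has edge at least $\gamma$;*

*(b) after $\lfloor\kappa\sqrt N\rfloor$ rounds of any greedy run, every classifier based on the selected features has training error at least $1/2-\delta$.*

*Proof.* We first force a constant amount of weight onto a few examples. We then show that a single one of them carries at least half of that amount.

*Part I: The sample.* Fix $\varepsilon>0$, small in terms of the metric and $\delta$, and let $1\le K\le\varepsilon\delta N/10$. Call examples $1,\dots,K$ the *outliers* and the others the *bulk*. Exactly $\lceil(1/2-\delta)N\rceil$ bulk examples are negative, so the labels of the bulk sum to between $3\delta N/2$ and $2\delta N$. Define

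$$u_i=\varepsilon y_i\ \text{ on the bulk},\qquad u_i=-\Big(1-\frac i{2K}\Big)\ \text{ for }i\le K.$$

The class consists of $u$, the unit vectors $e_1,\dots,e_K$, and $\gamma\mathbf 1$, where $\gamma=\varepsilon\delta/5$. The last feature always has edge $\gamma$, which gives (a). At $U$ the feature $u$ has edge at least $\varepsilon\delta$, so it is selected first.

*Part II: The total weight of the outliers.* Suppose that $u$ and a proper subset of the $e_i$ have been selected. Selecting $e_i$ forces $w_i=0$. Call the remaining outliers *survivors*.

Starting from $U$, set the weights of all outliers to zero. Then give one survivor the weight, at most $\varepsilon$, that makes $\langle u,w\rangle=0$. This model is feasible and lies within $O(\sqrt\varepsilon)$ of $U$. By (3), every solution $M$ therefore satisfies $|M-U|\lesssim d(U,M)\lesssim\sqrt\varepsilon$. The bulk then contributes at least $\varepsilon(3\delta/4-O(\sqrt\varepsilon))$ to $\langle u,w\rangle$, and the outliers must cancel this. Hence

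$$\sum_{i\le K}w_i\ge\frac{\varepsilon\delta}2,\qquad|w|\le1.\tag{7}$$

*Part III: Concentration.* Take $K=\lfloor\kappa\sqrt N\rfloor$ and list the survivors as $i_0<i_1<\cdots$. Given $n\ge1$, set $w_{i_j}$ to zero for $n\le j<2n$, and add $\sum_{n\le j<2n}w_{i_j}u_{i_j}/u_{i_0}$ to $w_{i_0}$. This preserves feasibility, changes at most $n+1$ rows, and lowers the mass by

$$\Delta\ge\frac n{2K}\sum_{n\le j<2n}w_{i_j}.$$

Since $M$ is optimal, Proposition 3(i) gives $\Delta\lesssim\sqrt{(n+1)/N}$. By (5), the survivors other than $i_0$ have total weight $O(\kappa)$. For small $\kappa$, it follows from (7) that $e_{i_0}$ has edge at least $\varepsilon\delta/4>\gamma$.

Features already selected have edge zero, so the greedy rule selects a new unit vector. By induction, only $u$ and unit vectors are selected in the first $K$ rounds. As functions of $x$, all of these are constant on the bulk. A classifier based on them gives the whole bulk one label, which proves (b). □

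### 5.2 Binary Features

The preceding construction uses finely graded feature values and one feature of small magnitude. The next theorem shows that the slowdown depends on neither. Here the weak learner may return any feature of sufficient edge, as in the usual model of boosting.

**Theorem 2.** *For every invariant metric and every $\eta\in(0,1/4)$ there is $\gamma>0$ such that the following holds for all large $N$. There exist a sample of size $N$ and a strategy for selecting $\pm1$-valued features of edge at least $\gamma$ such that, after $\lfloor N^{1/2-\eta}\rfloor$ rounds, every classifier based on the selected features has training error at least $1/2-\eta$.*

*Proof.* The strategy spends $O(\log N)$ rounds installing the set system of Proposition 4, and then removes outliers one at a time. Throughout, $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

*Part I: The sample and the first two rounds.* Apply Proposition 4 with $q=\lceil1/\eta\rceil$ and $b=\lceil(1/2-\eta)\log_2N\rceil$. Then $|\mathcal C|\lesssim q^2N^{\eta/2}$, and so

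$$K\sqrt{|\mathcal C|/N}=o(1).\tag{8}$$

The sample has $O(\sqrt N)$ *special* examples:

- a negative *outlier* for each $X_i$;
- a positive *cover* for each $Y\in\mathcal C$;
- $\lceil\sqrt N\rceil$ negative *decoys*.

It also has a group $G$ of $\lceil\varepsilon N\rceil$ positive examples, where $\varepsilon<\eta$ is a small constant. The rest form the bulk, whose labels are split as evenly as possible.

Let $h_T$ equal $-1$ on the set $T$ and $+1$ elsewhere. The first feature is $h_\emptyset$, which has edge $\varepsilon-o(1)$. It imposes the *balance* constraint $\sum_iy_iw_i=0$. Given balance, selecting $h_T$ imposes

$$\sum_{i\in T}y_iw_i=0,\tag{9}$$

and the edge of $h_T$ is $2|\sum_{i\in T}y_iw_i|/|w|$. No set $T$ will meet the bulk, so the claimed error bound holds throughout.

Suppose that a model near $U$ violates balance by a small amount $x$. We can *repair* it by rescaling the weights of the positive bulk examples. By (3) this moves it a distance $O(|x|)$, and it affects no equation (9).

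In particular, the solution after round one is within $O(\varepsilon)$ of $U$. Writing $w(T)=\sum_{i\in T}w_i$, we get $w(G)\ge\varepsilon/3$ from (3), while the special examples have weight $O(\varepsilon^2)$. In round two, let $T$ consist of $G$, the outliers and the decoys. Its edge is at least $\varepsilon/2$. From then on, the negative special examples have total weight $s:=w(G)$.

All later sets $T$ contain only special examples. Setting the weights of $G$ and of the special examples to zero in $U$, and repairing, therefore gives a feasible model. So every later solution has $d(U,M)\lesssim\sqrt\varepsilon$ and $|w|\le1$, and its special rows have mass $O(\varepsilon)$.

*Part II: The remaining rounds.* Choose $\nu\in(0,1)$, depending only on $q$, with $(1-\nu)^{|J|}\ge N^{-1/4}$. There are three phases.

1. Go through $j\in J$, beginning with an element common to all $X_i$. Select the set $T_j$ consisting of the outliers and covers whose sets contain $j$, together with the heaviest $\lceil\nu n\rceil$ of the $n$ decoys not yet used in this phase. At least $N^{1/4}-1/\nu$ decoys remain unused at the end.
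2. Select the set of all decoys, which forces their weights to zero.
3. Select the singleton consisting of outlier $i$, for $i=1,\dots,K$ in order.

We must bound the edges of these features from below. Before each of these rounds the following property holds.

$(*)$ *For any $x\ge0$, the special examples can be given weights of total at most $(4q+2)x$ that satisfy all current equations (9) when $w(G)=x$.*

Indeed, give weight $x$ to outlier $K$, and weight the covers by $x$ times the coefficients in Proposition 4(b). By (a), these coefficients sum to $\mathrm{pr}(X_K)\le4q+1$.

*Part III: The weight $s$ stays bounded below.* Let $\ell=c\sqrt\varepsilon/q$, where $c$ is small in terms of the metric. Suppose that $s<\ell^2$. Since $G$ has weight at least $\varepsilon/2$ in $U$, we have $d_0:=d(U,M)\gtrsim\sqrt\varepsilon$.

Stopping early on a nearly shortest curve gives a model $M^\circ$ with $d(U,M^\circ)\le d_0-\ell$ and $d(M^\circ,M)\le2\ell$. By (3), $w^\circ(G)\lesssim\ell^2$. Make its bulk rows constant, using Proposition 3(iii). Next replace its special rows by those of $(*)$, with first entries zero, and rescale as in Proposition 3(ii). Balance is now violated by $O(q\ell^2)+o(1)$. After repair we have a feasible model whose squared distance from $U$ is at most

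$$(d_0-\ell)^2+O(q\ell^2)+o(1)\le d_0^2-\ell d_0+O(q\ell^2)+o(1).$$

For small $c$ this is less than $d_0^2$, a contradiction. Hence $s\ge\ell^2$.

*Part IV: An exchange inequality.* Change the weights of a solution on a set $S$ of special examples, preserving all current equations (9). Suppose that this lowers the total weight of the covers by $\Delta\ge0$. We claim that

$$\Delta\lesssim\sqrt{|S|/N}.\tag{10}$$

The negative special weight is still $s$. So the mass falls by $\Delta\lesssim\varepsilon$, and balance is violated by $\Delta$. By Proposition 3(i), the rescaled model has squared distance at most $d_0^2-c_0\Delta+O(\sqrt{|S|/N})$, which is $O(\varepsilon)$. Repair adds $O(\sqrt\varepsilon\,\Delta)$ to the squared distance, and this is at most $c_0\Delta/2$ for small $\varepsilon$. Optimality now gives (10).

*Part V: The edges.* Before any round of phase 1 or 2, we may move all negative special weight to an unused decoy and set the weights of the covers to zero. By (10), the covers have total weight $O(N^{-1/4})$. By (9), the negative examples in the sets $T_j$ already selected have total weight $O(|J|N^{-1/4})=o(1)$.

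The first set $T_j$ contains all outliers and at least a fraction $\nu$ of the weight of the decoys. Once it has been selected, the unused decoys have weight $s-o(1)$. Thus every set selected in phases 1 and 2 has negative weight at least $\nu s-o(1)$ and positive weight $o(1)$.

In phase 3 the equations for the sets $T_j$ read

$$\sum_iw_i\mathbf 1_{X_i}=\sum_{Y\in\mathcal C}w_Y\mathbf 1_Y.$$

Taking prices shows that the covers have total weight $\sum_iw_i\,\mathrm{pr}(X_i)$. Let $i$ be the next outlier to be selected. Move to it the weights of the outliers $i+j$ with $n\le j<2n$, and recompute the weights of the covers by Proposition 4(b). This changes at most $n+1+|\mathcal C|$ rows. By Proposition 4(c), it lowers the weight of the covers by at least $\frac n{2K}\sum_{n\le j<2n}w_{i+j}$. Now (10), (5) and (8) give $w_i=s-o(1)$.

All edges are therefore at least $\gamma=\min(\varepsilon/2,\nu\ell^2)$. Phase 3 alone has $K\ge N^{1/2-\eta}$ rounds. □

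## 6 Matching Bounds

### 6.1 A Threshold in the Choice of Metric

Consider the metrics with

$$A=0,\qquad B(t)=B_0/t,\qquad C(t)=C_0/t,\tag{11}$$

and put $\lambda=\sqrt{C_0/(B_0+C_0)}$. The metric that Lebanon associates with the $I$-divergence has $B_0=0$, so $\lambda=1$. The condition $\lambda<2$ is equivalent to $4B_0+3C_0>0$.

In this section we multiply all models by $N$, so that the rows of $U$ are $(1/2,1/2)$. Write a row as $(z,w)=\rho^2(\cos^2\theta,\sin^2\theta)$. Under (11), the metric is a constant multiple of the sum over rows of $d\rho^2+\lambda^2\rho^2d\theta^2$. Each row thus ranges over a flat sector of angle $\lambda\pi/2$. Shortest paths in a sector are straight when the angular separation is less than $\pi$, and otherwise pass through the apex. Hence $d(U,M)^2$ is proportional to $\sum_iF(z_i,w_i)$, where

$$F=1+\rho^2-2\rho f(\theta),\qquad f(\theta)=\cos\min\big(\lambda|\theta-\pi/4|,\pi\big).\tag{12}$$

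The $z_i$ are unconstrained, so each row of a solution attains $\varphi(w_i)=\min_zF(z,w_i)$. Taking $z=0$ gives $\varphi(w)\le(1+\sqrt w)^2$. Since $F\ge(\rho-1)^2$, such a row has $\rho\le2+\sqrt{w_i}$.

The following theorem shows that the order $\sqrt N$ in Theorem 1 cannot be raised.

**Theorem 3.** *For a metric (11) with $4B_0+3C_0>0$, every $\gamma$-run separates the sample within $O(\gamma^{-2}\sqrt N)$ rounds.*

*Proof.* Put $\beta=\lambda\pi/4<\pi/2$ and $\psi=\theta-\pi/4$. Then $f=\cos\lambda\psi\ge\cos\beta>0$.

*Part I: Convexity.* Along a segment in $(z,w)$, both $\rho^2=z+w$ and $\rho^2\sin2\psi=w-z$ are affine. This gives

$$\ddot\rho=-\dot\rho^2/\rho,\qquad\ddot\psi=2\dot\psi^2\tan2\psi-4\dot\rho\dot\psi/\rho,$$

and therefore

$$\tfrac12\rho\ddot F=f\dot\rho^2+2f'\dot\rho\,\rho\dot\psi-(f''+2f'\tan2\psi)\rho^2\dot\psi^2.$$

Since $2\tan2|\psi|\ge\lambda\tan\lambda|\psi|$, the coefficient of $\rho^2\dot\psi^2$ is at least $\lambda^2f+f'^2/f$. Completing the square,

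$$\tfrac12\rho\ddot F\ge f\Big(\dot\rho+\frac{f'}f\rho\dot\psi\Big)^2+\lambda^2f\rho^2\dot\psi^2\gtrsim\dot\rho^2+\rho^2\dot\psi^2\ge\frac{\dot w^2}{4w}.\tag{13}$$

*Part II: Behavior near zero.* We claim that, uniformly in $w\ge0$,

$$\varphi(w)=\sin^2\beta-2\lambda\sin\beta\,\sqrt w+O(w).\tag{14}$$

Only small $w$ needs an argument. Write

$$F=(\rho\cos\lambda\theta-\cos\beta)^2+(\rho\sin\lambda\theta-\sin\beta)^2.$$

The choice $\rho=\cos\beta$ gives the upper bound. For the lower bound, note that $\rho\sin\lambda\theta=O(\sqrt w)$ always. At a minimizer the first square is then $O(\sqrt w)$, which forces $\rho\ge\frac12\cos\beta$. Hence $\theta=O(\sqrt w)$ and $\rho\sin\lambda\theta=\lambda\sqrt w+O(w)$. The second square now gives (14).

*Part III: Progress.* By (14), a small multiple of any non-zero feasible weight vector is better than zero. So the weights vanish only when the sample is separated.

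Let $w\ne0$ be optimal and put $V=\sum_i(\varphi(0)-\varphi(w_i))$, so that $0<V\le N$. Comparing $w$ with the feasible vector $4w$ in (14) gives $\sum_i\sqrt{w_i}\lesssim|w|$. It follows that $V\lesssim|w|$ and $|w|\gtrsim1$.

By (13), Proposition 1 applies with $R\lesssim2+\sqrt{|w|+|w'|}$. The next value $V'\ge0$ therefore satisfies

$$V-V'\gtrsim\gamma^2\sqrt{|w|}\gtrsim\gamma^2\sqrt V.$$

Each round lowers $\sqrt V$ by $\gtrsim\gamma^2$, and the theorem follows. □

No run can have more than $N$ rounds, because a feature of positive edge is linearly independent of its predecessors. On the other side of the threshold this trivial bound has the right order.

**Theorem 4.** *For a metric (11) with $4B_0+3C_0\le0$, Theorem 1 holds with $\kappa N$ in place of $\kappa\sqrt N$.*

*Proof.* Use Parts I and II of the proof of Theorem 1 with $K=\lfloor\kappa N\rfloor$. In the present scaling, the survivors have total weight at least $\varepsilon\delta N/2$, and $|w|\le N$. It suffices to show that all survivors but one have total weight $O(K)$. For small $\kappa$, some $e_i$ then has edge greater than $\gamma$, and the proof ends as before.

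*Case $\lambda=2$.* Here $F=1+z+w-4\sqrt{zw/(z+w)}$. If $w>0$, the optimal $z$ is positive, and $\partial_zF=0$ gives

$$\sqrt z=2\Big(\frac w{z+w}\Big)^{3/2}\le2,\qquad1-\partial_wF=(z/w)^2.$$

Exchanging weight between outliers shows that there is a number $\alpha$ with $\partial_wF=\alpha|u_i|$ at every outlier of positive weight. These outliers thus satisfy $\alpha|u_i|<1$ and

$$w_i\le4(1-\alpha|u_i|)^{-1/2}.$$

If $\alpha\le1/2$, all their weights are bounded. Otherwise let $i_0$ be the first of them. Then $1-\alpha|u_i|\ge(i-i_0)/(4K)$, so the others have total weight at most $8\sqrt K\sum_{j\le K}j^{-1/2}\le16K$.

*Case $\lambda>2$.* Put $\sigma=-2f(\pi/2)>0$. The function $f$ is $\lambda$-Lipschitz and $\pi/2-\theta\le(\pi/2)\cos\theta$. So (12) gives $F\ge1+z+w+\sigma\sqrt w-\pi\lambda\sqrt z$, with equality at $z=0$. Hence

$$\varphi(w)=w+\sigma\sqrt w+O(1).$$

Suppose that two survivors $i<j$ both have weight at least $L$. Replace their weights by $w_i+w_ju_j/u_i$ and $0$. This is feasible and lowers the objective by at least

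$$\sigma\big(\sqrt{w_i}+\sqrt{w_j}-\sqrt{w_i+w_j}\big)-O(1)\ge\sigma(2-\sqrt2)\sqrt L-O(1).$$

For a large constant $L$ this contradicts optimality. So at most one survivor has weight $L$ or more. □

### 6.2 The Normalized Problem

On normalized models, every metric (1) induces a multiple of $\sum_id\theta_i^2$. With rows scaled to mass one, the objective is $\sum_i\varphi(w_i)$ on $[0,1]^N$, where now

$$\varphi(w)=\tfrac14\arcsin^2(2w-1),\qquad\varphi'(w)=\frac{\arcsin(2w-1)}{2\sqrt{w(1-w)}},\qquad\varphi''(w)\ge\frac1{2w}.$$

**Theorem 5.** *In the normalized geodesic problem, every $\gamma$-run separates the sample within $O(\gamma^{-2}\sqrt N)$ rounds. For all large $N$ there is a class that always offers an edge of at least $1/25$, over which every greedy run needs $\Omega(\sqrt N)$ rounds.*

*Proof.* *Part I: The upper bound.* The function $\varphi$ decreases on $[0,1/2]$. So before separation, the optimal $w$ is non-zero and, by scaling, satisfies $|w|\ge1/2$. Define $V$ as in Theorem 3. Since $\varphi(0)-\varphi(w_i)\lesssim\sqrt{w_i}$, we have $V\lesssim\sqrt{N|w|}$. Proposition 1 gives

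$$V-V'\gtrsim\gamma^2\max(1,V^2/N).$$

Each round raises $1/V$ by $\gtrsim\gamma^2/N$, so $V\le\sqrt N$ after $O(\gamma^{-2}\sqrt N)$ rounds. Each later round lowers $V$ by $\gtrsim\gamma^2$, which proves the bound.

*Part II: The lower bound.* Let $K=\lfloor\kappa\sqrt N\rfloor$. Index $K+1$ examples by $0,\dots,K$ and call the others the bulk. Define two features as follows.

| | bulk | $i=0$ | $1\le i\le K$ |
|---|---|---|---|
| $u_i$ | $1$ | $-1$ | $1/4+i/(4K)$ |
| $v_i$ | $0$ | $1$ | $-1$ |

The class consists of $u,v,e_1,\dots,e_K$ and $\mathbf 1/25$. The greedy rule first selects $u$. Call $i\in\{1,\dots,K\}$ a survivor until $e_i$ is selected.

As long as a survivor remains and $\mathbf 1/25$ has not been selected, there is a feasible point with weights in $(0,1)$ on the bulk, on example $0$ and on all survivors. Since $\varphi$ has infinite slope at both endpoints, the optimum has this property too. By Lagrange multipliers, these weights have the form

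$$w_i=\Phi(\alpha u_i+\alpha'v_i),$$

where $\Phi$ is the inverse of $-\varphi'$, and $\alpha'=0$ until $v$ is selected. The function $\Phi$ is decreasing, equals $1/2$ at zero, and is comparable to $(1+x)^{-2}$ for $x\ge0$. The constraint for $u$ bounds the total weight of the bulk by $w_0<1$. Hence $\alpha\gtrsim\sqrt N$.

After round one, $w_0\ge1/2$ and $w_i=O(1/N)$ for $1\le i\le K$. So $v$ has edge at least $1/2-o(1)$ and is selected next. From then on $w_0=\sum_{i=1}^Kw_i$ and $|w|\le3$. We still have $w_0\ge1/2$. Otherwise $\alpha'>\alpha$, and every survivor would have weight greater than $1/2>w_0$.

Since $w_0<1$, the argument $\alpha u_i-\alpha'$ is non-positive for at most one survivor. The arguments of consecutive survivors differ by at least $\alpha/(4K)\gtrsim1/\kappa$. All survivors after the first two therefore have total weight $O(\kappa^2)$, which is at most $1/4$ for small $\kappa$. So some survivor has weight at least $1/8$, and its unit vector has edge at least $1/24>1/25$.

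The greedy rule thus selects unit vectors while survivors remain. The weights are non-zero during all these rounds, so the sample is not separated. □

## 7 Discussion

The $I$-divergence and the squared Fisher distance agree to second order, yet the worst-case numbers of boosting rounds they require are exponentially far apart. No other choice of $A,B,C$ closes this gap, and some choices widen it. The cause is the boundedness that made geodesic distance attractive. Placing a constant amount of weight on one example costs $\Theta(\log N)$ in $I$-divergence but only $O(1)$ in geodesic distance, so the geodesic solution can attend to one example per round.

Our bounds concern procedures that solve the primal problem relative to a fixed default model. They do not apply to procedures that take small steps from the previous model, and so use only the local metric. In the normalized case the lower bound is on the time to separation, and it does not assert a large training error. We have not determined the optimal dependence on $\gamma$, or whether binary features can force the full order $\sqrt N$ under greedy selection.

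## References

Borwein, J. M. and Lewis, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM Journal on Optimization*, 3.

Campbell, L. L. (1986). An extended Čencov characterization of the information metric. *Proceedings of the American Mathematical Society*, 98.

Čencov, N. N. (1982). *Statistical Decision Rules and Optimal Inference*. American Mathematical Society.

Collins, M., Schapire, R. E. and Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48.

Kivinen, J. and Warmuth, M. K. (1999). Boosting as entropy projection. *COLT*.

Lebanon, G. (2004). An extended Čencov-Campbell characterization of conditional information geometry. *UAI*. arXiv:1207.4139.

Lebanon, G. and Lafferty, J. (2001). Boosting and maximum likelihood for exponential models. *NIPS*.

Miyamoto, H. K., Meneghetti, F. C. C. and Costa, S. I. R. (2022). The Fisher-Rao loss for learning under label noise. arXiv:2210.16401.

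Montúfar, G., Rauh, J. and Ay, N. (2014). On the Fisher metric of conditional probability polytopes. *Entropy*, 16. arXiv:1404.0198.

Nock, R., Amid, E. and Warmuth, M. K. (2023). Boosting with tempered exponential measures. arXiv:2306.05487.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 35.

Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13.

Warmuth, M. K., Glocer, K. and Rätsch, G. (2007). Boosting algorithms for maximizing the soft margin. *NIPS*.
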